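\documentclass{llncs}
\usepackage{amsmath,amssymb}
\begin{document}

\title{A Spectral Threshold for Exact Symmetric Equilibria of Tournaments with Few Draws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the win-lose game on an oriented graph, two players each name a vertex. A player is paid $1$ if her vertex beats the other, and $0$ otherwise. A pair of distinct nonadjacent vertices is a \emph{draw}. Without draws the graph is a tournament, and convex programming finds a symmetric Nash equilibrium. We ask how many draws make the problem hard. An exact symmetric equilibrium can be computed in polynomial time if there are at most three draws, and we prove that computing one is PPAD-complete with four. More generally, fix the graph $H$ formed by the draws, and let $k$ be the number of its eigenvalues smaller than $-1$. For $k=0$ the regret function is convex. For $k=1$ a symmetric equilibrium can still be found in polynomial time, but deciding uniqueness is coNP-hard and counting is \#P-hard. For every $H$ with $k\ge2$, finding one is PPAD-complete. All the hardness results come from one construction, which encodes any $k$-dimensional piecewise linear fixed point problem exactly, using only the directions of the edges.
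\end{abstract}

\section{Introduction and notation}

Computing a Nash equilibrium of a two-person game is PPAD-complete \cite{CDT}, even when every payoff is $0$ or $1$ \cite{AKV}. Tsaknakis and Spirakis \cite{TS} put the win-lose problem in the following form. Given the adjacency matrix $A$ of an oriented graph, find a probability vector $x$ at which the regret
\[
f_A(x)=\max(Ax)-x^\tau Ax
\]
vanishes. They call the undirected graph $G$ with adjacency matrix $A+A^\tau$ the \textbf{induced graph}, and they study approximate equilibria through the positive eigenvalues of $G$ and the stationary points of $f_A$.

This formulation splits a game into an undirected graph and an orientation, and only the former affects the quadratic part of $f_A$. When $G$ is complete, $f_A$ is convex on the simplex for every orientation. We ask which edges can be deleted from a complete graph before some orientations become hard. The deleted edges are the \textbf{draws}, and they form the \textbf{draw graph} $H$, the complement of $G$.

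We answer this for every fixed $H$ (Theorem~\ref{main}). The answer depends only on the number of eigenvalues of $H$ below $-1$. Finding a zero of $f_A$ takes polynomial time if there is at most one such eigenvalue, and it is PPAD-complete otherwise. Stationary points are zeros of $f_A$ in all games with draw graph $H$ exactly when there is no such eigenvalue. In particular three draws are easy and four are hard, so changing four entries of a tournament matrix from $1$ to $0$ turns a convex problem into a PPAD-complete one. As an application we classify the problem on every class of induced graphs defined by one forbidden induced subgraph.

The main work is the hardness proof. Apart from a constant number of pairs, every two strategies are joined by an edge, so no part of a reduction can be kept apart from the others, and there are no numerical payoffs to adjust. Moreover the regret is strictly convex on a subspace of constant codimension. We show that, despite this, a tournament can act on a few chosen vertices as any prescribed positive definite linear map plus a small multiple of any circuit. We choose the linear map to cancel the negative directions of $I+H$ exactly, after which the circuit alone determines the equilibria.

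Our notation is as follows.
\begin{itemize}
\item $[n]=\{1,\dots,n\}$, $e$ is the all-ones vector, $e_i$ is a unit vector, $J=ee^\tau$, and $\tau$ denotes transposition. $\Delta_n$ is the set of probability vectors in $\mathbb R^n$.
\item $u_+=\max(u,0)$ and $\mathrm{clip}(u)=\min(u_+,1)$ are taken entrywise.
\item A square matrix $N$, symmetric or not, is \textbf{positive definite} if $y^\tau Ny>0$ for all $y\neq0$.
\item A \textbf{game} is a matrix $A\in\{0,1\}^{n\times n}$ with $A_{ii}=0$ and $A_{ij}+A_{ji}\le1$. An \textbf{equilibrium} is an $x\in\Delta_n$ with $f_A(x)=0$, that is, an exact \emph{symmetric} Nash equilibrium of $(A,A^\tau)$.
\item Graphs are identified with their adjacency matrices, so the draw graph of $A$ is $J-I-A-A^\tau$. The path on $r$ vertices is $P_r$.
\item $k(H)$ is the number of eigenvalues of $H$ smaller than $-1$, with multiplicity. Isolated vertices do not affect it.
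\item $\mathcal G(H)$ is the class of games whose draw graph consists of $H$ and any number of isolated vertices.
\end{itemize}

\section{Related results}

Hardness of win-lose games is due to Abbott, Kane and Valiant \cite{AKV}. It has been extended to symmetric games \cite{BM} and recently to games with at most three ones in each row and column \cite{BFGS}, while planar win-lose games are easy \cite{AOV}. Hardness of uniqueness and related decision problems for win-lose games is shown in \cite{CS,BM}. These results give no bound on the number of draws. The usual symmetrization of a bimatrix game has a bipartite induced graph, and hence $\Omega(n^2)$ draws.

The closest work concerns games of small rank. Mehta \cite{M} proved PPAD-hardness for bimatrix games of rank three, and for symmetric equilibria when $A+A^\tau$ has rank six. Hardness for bimatrix games of rank two has been announced by Chen and Paparas. Mehta's reduction writes the coefficients of a circuit into rational payoffs, which cannot be done here. We take from \cite{M} the two-dimensional fixed point problem that we reduce from, and the idea of expressing its gates by complementarity conditions. The table compares the results on finding a symmetric equilibrium.

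\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & Payoffs & Restriction & Complexity\\
\hline
\cite{MVY} & rational & rank $1$ & polynomial\\
\cite{M} & rational & rank $6$ & PPAD-complete\\
\cite{AKV,TS} & $0,1$ & bipartite, $\Omega(n^2)$ draws & PPAD-complete\\
\hline
This paper & $0,1$ & at most $3$ draws & polynomial\\
This paper & $0,1$ & $4$ draws & PPAD-complete\\
\hline
\end{tabular}
\end{center}

The tractable side of our classification uses known ideas. Games with $k(H)=0$ are stable games in the sense of \cite{HS}. The algorithm for $k(H)=1$ adapts the bisection used for rank one in \cite{AGMS,MVY}, with convex quadratic programs in place of linear ones. Our contribution is that no other fixed draw graph is tractable, unless all of PPAD is. Graphs with exactly one eigenvalue below $-1$ were studied by Petrovi\'c \cite{Pe}. The language of Section~5 comes from the classical analogy between complementarity problems and electrical networks \cite{D}.

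In the tournament games of \cite{FR,LLL}, a tie is worth half a win. With that convention the game is constant-sum for any number of draws. We follow \cite{TS}, where a player who does not win receives nothing.

\section{Reduction to a complementarity problem}

For a game $A$ with draw graph $H$, put $M=J-2A$. Then
\begin{equation}\label{sym}
M\in\{-1,1\}^{n\times n},\qquad M+M^\tau=2(I+H).
\end{equation}
Conversely, every matrix satisfying (\ref{sym}) comes from a game with draw graph $H$.

\begin{definition}
A point $x\in\Delta_n$ \textbf{solves} a map $\Phi:\Delta_n\to\mathbb R^n$ if $(x'-x)^\tau\Phi(x)\ge0$ for all $x'\in\Delta_n$. Equivalently, $x$ is supported on the smallest entries of $\Phi(x)$.
\end{definition}

\begin{theorem}\label{lcp}
The equilibria of $A$ are the points that solve $x\mapsto Mx$. The map $z\mapsto z/e^\tau z$ is a bijection from the solutions of
\begin{equation}\label{LCP}
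z\ge0,\qquad Mz-e\ge0,\qquad z^\tau(Mz-e)=0
\end{equation}
to the equilibria.
\end{theorem}

\begin{proof}
On $\Delta_n$ we have $Mx=e-2Ax$, which gives the first claim. A solution of (\ref{LCP}) is nonzero, and its normalization solves $x\mapsto Mx$. At an equilibrium $x$, the smallest entry of $Mx$ is $\mu=x^\tau(I+H)x>0$. So exactly one multiple of $x$, namely $x/\mu$, satisfies (\ref{LCP}). \qed
\end{proof}

We will often use the following standard fact \cite[Theorem 2.3.3]{FP}. Let $N$ be positive definite, let $b$ be a vector, and call some of the indices \emph{free}. Then there is exactly one $y$ for which $w=Ny+b$ satisfies
\begin{equation}\label{mixed}
w_j=0\ \text{ for free } j,\qquad y_j\ge0,\ w_j\ge0,\ y_jw_j=0\ \text{ for all other } j .
\end{equation}

\section{Stationary points and the tractable cases}

As in \cite{TS}, a point $x\in\Delta_n$ is \textbf{stationary} if the one-sided derivative of $f_A$ at $x$ towards every point of $\Delta_n$ is nonnegative. The role of the number $-1$ is explained by the identity
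\[
f_A(x)=\max(Ax)-\tfrac12+\tfrac12x^\tau(I+H)x\qquad(x\in\Delta_n).
\]
The minimum of $f_A$ is $0$ by Nash's theorem \cite{N}, so we obtain:

\begin{theorem}\label{convex}
If $k(H)=0$, then $f_A$ is convex on $\Delta_n$, the equilibria form a convex set, and every stationary point is an equilibrium.
\end{theorem}

The converse will rest on the next statement, a simple case of the mountain pass principle.

\begin{theorem}\label{connected}
If every stationary point of $f_A$ is an equilibrium, then the set $E$ of equilibria is connected.
\end{theorem}

\begin{proof}
Fix $\lambda>\|A\|$, and let $\rho(x)$ minimize the strictly convex function $f_A(x')+\lambda\|x'-x\|^2$ over $x'\in\Delta_n$. The map $\rho$ is continuous, it fixes every point of $E$, and its fixed points are stationary. Also
\[
f_A(\rho(x))\le f_A(x)-\lambda\|\rho(x)-x\|^2 .
\]
So the steps of every orbit tend to zero, and its limit points are fixed by $\rho$ and lie in $E$. Hence $f_A\circ\rho^j$ decreases to $0$, uniformly by Dini's theorem. It follows that $E$ is the intersection of the nested compact connected sets $\rho^j(\Delta_n)$, and is therefore connected. \qed
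\end{proof}

\begin{theorem}\label{algo}
There is a polynomial time algorithm that finds an equilibrium of any game whose draw graph satisfies $k(H)\le1$.
\end{theorem}

\begin{proof}
By diagonalizing $I+H$ with a rational congruence, compute a rational $c>0$ and a rational vector $a$ with $\|a\|_\infty\le1$ such that $I+H+caa^\tau$ is positive semidefinite. Put $N=M+caa^\tau$. For $t\in[-1,1]$, consider the convex quadratic program
\[
\min\{x^\tau(Nx-cta)-\mu:\ x\in\Delta_n,\ Nx-cta\ge\mu e\}.
\]
Its value is $0$, by Nash's theorem for the symmetric game with matrix $ctae^\tau-N$. So we can compute in polynomial time \cite{KTK} a point $x(t)$ that solves $x\mapsto Nx-cta$.

Start with $t_\pm=\pm1$ and bisect, keeping $a^\tau x_-\ge t_-$ and $a^\tau x_+\le t_+$, where $x_\pm=x(t_\pm)$. Testing each of these two solutions against the other and adding gives
\[
c(t_+-t_-)\,a^\tau(x_+-x_-)\ge(x_+-x_-)^\tau N(x_+-x_-)\ge0 .
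\]
Thus $t_-\le a^\tau x_+\le t_+$, and each entry of $Mx_+$ is within $c(t_+-t_-)$ of the corresponding entry of $Nx_+-ct_+a$.

Let $X$ be the support of $x_+$. Minimize $\eta$ over the $x\in\Delta_n$ supported in $X$, subject to $(Mx)_i\le(Mx)_j+\eta$ for $i\in X$ and $j\in[n]$. The value of this linear program lies in $[0,2c(t_+-t_-)]$. By Cramer's rule it is either $0$ or at least $1/(2^{n+1}(n+1)!)$. After polynomially many bisections it must be $0$, and then an optimal $x$ is an equilibrium. \qed
\end{proof}

\section{Networks and their responses}

We now describe how a positive definite system acts on $h$ outside variables $x_1,\dots,x_h$, called \textbf{terminals}. Later the terminals will be the vertices of $H$.

\begin{definition}
A \textbf{network} with $p$ variables consists of a rational positive definite $p\times p$ matrix $N$, a $p\times h$ matrix $B$ whose rows are of the form $0$ or $\pm e_i^\tau$, and a set of free indices. Variables with a nonzero row in $B$ are \textbf{ports}. The \textbf{state} $y(x)$ is the solution of (\ref{mixed}) for $w=Ny+Bx$, and the \textbf{response} is $\Psi(x)=-B^\tau y(x)$.

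The network is \textbf{simple} if no index is free and $N=2I+K$, with $K$ skew-symmetric and all $K_{ij}\in\{0,\pm1\}$.
\end{definition}

We refer to $w_j$ as the \emph{row} of $y_j$. By uniqueness, the state and the response are positively homogeneous in $x$. For a positive integer $q$, call a number \emph{$q$-small} if it is an integer multiple of $1/q$ of absolute value at most $q$.

\begin{theorem}\label{simple}
Suppose that a network is given in the form
\[
N=D+K+\sum_{l=1}^{t}c_ld_ld_l^\tau ,
\]
where $D$ is positive diagonal, $c_l>0$, $K$ is skew-symmetric, and $K_{ij}=0$ whenever $i$ and $j$ are both ports. Suppose that the $c_l$ and the entries of $D$, $K$ and the $d_l$ are $q$-small. Then a simple network with the same response can be built in time polynomial in $h,p,t,q$.
\end{theorem}

\begin{proof}
We make five changes. After each one the matrix is a positive diagonal matrix plus a skew-symmetric one, again written $D+K$, so the state is unique. It therefore suffices to exhibit a new state with the same response.

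\emph{1. Remove the rank one terms.} For each $l$ add a free variable $\omega_l$ with row $c_l(\omega_l-d_l^\tau y)$, and replace $c_ld_ld_l^\tau y$ by $c_ld_l\omega_l$ in the old rows. The state extends by $\omega_l=d_l^\tau y$. All entries are now $q^2$-small.

\emph{2. Remove the free variables.} Replace each free $y_j$ by nonnegative variables $y_j^+,y_j^-$ with rows $D_{jj}y_j^\pm\pm(Ky+Bx)_j$. In every occurrence of $Ky$, substitute $y_j^+-y_j^-$ for $y_j$. The new state has $y_j^\pm=(\pm y_j)_+$. The matrix $K$ still vanishes between ports.

\emph{3. Shrink $K$.} For each $j$ that is not a port, multiply row $j$ and column $j$ of $N$ by $q^{-2}$. This only rescales those coordinates of the state. Every nonzero entry of $K$ involves such a $j$, so now $|K_{ij}|\le1$. With $r=2q^6$, the matrix $rN$ is integral and $rD_{jj}\ge2$.

\emph{4. Make the entries of $K$ equal to $0$ or $\pm1$.} Replace each variable $y_j$ by $r$ copies. Each copy has diagonal entry $rD_{jj}$ and the same row of $B$ as $y_j$, and copies of one variable are not coupled to each other. For $i<j$, replace $K_{ij}$ by an $r\times r$ circulant matrix in which each row has $r|K_{ij}|$ entries equal to $\mathrm{sign}\,K_{ij}$ and all others zero. Replace $K_{ji}$ by its negative transpose. The new state gives each copy the value $y_j/r$.

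\emph{5. Make the diagonal equal to $2$.} If $y_j$ has the integer diagonal entry $d>2$, lower that entry to $2$. Introduce $2(d-2)$ nonnegative variables $\omega$, each with row $2\omega-y_j$, and add each of them to the row of $y_j$. They take the value $y_j/2$, which restores the missing term $(d-2)y_j$. \qed
\end{proof}

\begin{definition}
A \textbf{circuit} is a straight-line program that uses rational constants, addition, $\max$, and multiplication by rational numbers, all numbers being written in binary. It is \textbf{homogeneous} if it uses no nonzero additive constants.
\end{definition}

\begin{theorem}\label{circuit}
Fix a rational positive definite $h\times h$ matrix $W$. Given a homogeneous circuit for a map $F:\mathbb R^h\to\mathbb R^h$, one can build in polynomial time a simple network whose response is $Wx+\delta F(x)$ for all $x$, where $\delta>0$ does not depend on $x$.
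\end{theorem}

\begin{proof}
We first put the circuit in a normal form. Since $a=a_+-(-a)_+$ and $\max(a,b)=b+(a-b)_+$, it can be arranged in layers:
\[
\zeta^1=(x_+,(-x)_+),\qquad \zeta^{i+1}=(L_i\zeta^i)_+,\qquad F(x)=Q\zeta^d .
\]
Here there is one layer for each instruction, and earlier entries are copied forward. Clearing the denominators of each $L_i$ and of $Q$ multiplies $F$ by a positive number. In front of each of these integer matrices, insert layers that compute $2^ba$ for every entry $a$ of the current layer and every $b$ up to the bit length of the matrix. We keep two copies of each value, so that doubling is an addition. By binary expansion, all coefficients can now be taken in $\{0,\pm1\}$.

Stack the layers in one vector $\zeta$. We obtain matrices $P,L,Q$ of polynomial size with entries in $\{0,\pm1\}$, where $P$ feeds the first layer, $L$ joins consecutive layers, and $Q$ reads the last. For $\theta>0$, the equation $\zeta=\theta(Px+L\zeta)_+$ evaluates the circuit with layer $i$ multiplied by $\theta^i$. Hence there is a $\delta>0$, independent of $x$, such that
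\begin{equation}\label{layers}
\zeta=\theta(Px+L\zeta)_+\quad\Longrightarrow\quad\theta Q\zeta=\delta F(x).
\end{equation}

Take free variables $s,v\in\mathbb R^h$ and nonnegative variables $\zeta$, with respective rows
\[
\varepsilon s-v+x,\qquad s+W(v-\varepsilon s)+\theta Q\zeta,\qquad \zeta-\theta L\zeta-\theta P(v-\varepsilon s).
\]
The ports are the entries of $s$. The first rows give $v-\varepsilon s=x$. The last rows then give the premise of (\ref{layers}), and the middle rows show that the response is $-s=Wx+\delta F(x)$.

It remains to choose $\varepsilon$ and $\theta$ so that Theorem~\ref{simple} applies. The matrix of this system is $N=\mathrm{diag}(N_0,I)+\theta N_1$, where $N_1$ has zero diagonal and entries in $\{0,\pm1,\pm\varepsilon\}$. The quadratic form of $N_0$ is
\[
\varepsilon\|s\|^2+v^\tau Wv-\varepsilon v^\tau Ws\ \ge\ \tfrac\varepsilon2\|s\|^2+v^\tau Wv-\tfrac\varepsilon2\|W^\tau v\|^2 .
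\]
So there are rationals $\varepsilon,\eta\in(0,1)$, depending only on $W$, for which $N_0-\eta I$ is positive definite. Its symmetric part is a fixed sum of terms $c_ld_ld_l^\tau$ with rational $d_l$ and rational $c_l>0$.

Let $p$ be the number of variables, and put $\theta=\eta/p$. The rest of the symmetric part of $N$ is
\[
R=\mathrm{diag}(\eta I,I)+\tfrac\theta2(N_1+N_1^\tau).
\]
This matrix is strictly diagonally dominant. It is therefore a positive diagonal matrix plus one term $|R_{ij}|(e_i\pm e_j)(e_i\pm e_j)^\tau$ for each nonzero $R_{ij}$ with $i<j$. All these numbers, and the entries of the skew-symmetric part of $N$, are $q$-small for a common $q=O(p)$. The block of $N$ on the ports is $\varepsilon I$, so the skew-symmetric part vanishes there. Theorem~\ref{simple} now applies. \qed
\end{proof}

\section{Win-lose games built from networks}

A simple network differs from (\ref{sym}) and (\ref{LCP}) in three ways. Two variables may be uncoupled, a variable may ignore a terminal, and the rows have no constant term. We deal with the first difference by replacing each variable with a tournament on five vertices. We deal with the other two by giving each variable a partner that cancels the unwanted terms.

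Define
\[
T=\begin{pmatrix}
1&-1&1&-1&1\\ 1&1&-1&-1&1\\ -1&1&1&-1&1\\ 1&1&1&1&-1\\ -1&-1&-1&1&1
\end{pmatrix},\qquad
\pi=\frac12\begin{pmatrix}1\\1\\1\\2\\3\end{pmatrix},\qquad
\nu=\begin{pmatrix}1\\1\\-1\\1\\-1\end{pmatrix}.
\]
Let $T_1$ be $T$ with its last two rows exchanged, and put $T_{-1}=-T_1$ and $T_0=\nu\nu^\tau$. All these matrices have entries $\pm1$. Direct multiplication gives
\begin{equation}\label{gadget}
T+T^\tau=2I,\qquad T\pi=e,\qquad e^\tau\pi=4,\qquad T_c\pi=T_c^\tau\pi=ce
\end{equation}
for $c\in\{0,\pm1\}$. In particular, two blocks joined by $T_0$ have no effect on each other when each is weighted in proportion to $\pi$.

\begin{theorem}\label{game}
Let $A_0$ be a game on $[h]$ with draw graph $H$, and let $M_0=J-2A_0$. Given a simple network with response $\Psi$, one can extend $A_0$ in polynomial time to a game $A\in\mathcal G(H)$ with the following property. Every equilibrium of $A$ gives positive probability to $[h]$, and conditioning on $[h]$ is a bijection from the equilibria of $A$ to the points of $\Delta_h$ that solve
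\[
\Phi(x)=M_0x+16\,\Psi(x).
\]
\end{theorem}

\begin{proof}
\emph{Construction.} Let the network be $(2I+K,B)$, with $p$ variables. Choose a sign vector $\chi\in\{\pm1\}^p$ with $\chi_j=-1$ if row $j$ of $B$ is some $e_i^\tau$, and $\chi_j=1$ if it is some $-e_i^\tau$. For zero rows the sign is arbitrary. By adding variables coupled to nothing, we may assume that $p\ge2$ and $e^\tau\chi=0$. Put
\[
\widetilde K=\begin{pmatrix}K&I\\-I&0\end{pmatrix},\qquad
S=\begin{pmatrix}\chi e^\tau+2B\\ \chi e^\tau\end{pmatrix}\in\{\pm1\}^{2p\times h}.
\]
The vertices of the game are the $h$ terminals and $2p$ blocks of five vertices. The matrix $M$ equals $M_0$ on the terminals and $T$ on each block. For $i<j$, its $(i,j)$ block is $T_c$ and its $(j,i)$ block is $-T_c^\tau$, where $c=\widetilde K_{ij}$. For a vertex $u$ in block $j$ and a terminal $i$, put $M_{ui}=S_{ji}=-M_{iu}$. By (\ref{sym}) this defines a game in $\mathcal G(H)$. By Theorem~\ref{lcp}, it suffices to describe the solutions of (\ref{LCP}).

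\emph{The blocks act as single variables.} Suppose that $z=(x,t_1\pi,\dots,t_{2p}\pi)$. By (\ref{gadget}), all five entries of $Mz$ in block $j$ equal $((I+\widetilde K)t+Sx)_j$, and the terminal entries form the vector $M_0x-4S^\tau t$.

Every solution of (\ref{LCP}) has this form. Indeed, fix its terminal part $x$. The conditions at the other vertices form a problem (\ref{mixed}) whose matrix has symmetric part $I$, so they have only one solution. The problem (\ref{mixed}) with matrix $I+\widetilde K$, vector $Sx-e$ and no free indices has a solution $t$, and $(t_1\pi,\dots,t_{2p}\pi)$ satisfies those same conditions.

Write $t=(y,a)$ and $\sigma=e^\tau x$. Then (\ref{LCP}) says that $x,y,a$ and the vectors
\begin{align*}
w^x&=M_0x-8B^\tau y-4\big(\chi^\tau(y+a)\big)e-e,\\
w^y&=(I+K)y+a+\sigma\chi+2Bx-e,\\
w^a&=a-y+\sigma\chi-e
\end{align*}
are nonnegative, with $x^\tau w^x=y^\tau w^y=a^\tau w^a=0$. Since $e^\tau\chi=0$, expanding gives, for all $x,y,a$,
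\begin{equation}\label{energy}
x^\tau w^x+4y^\tau w^y+4(a-e)^\tau w^a=x^\tau(I+H)x+4\|y\|^2+4\|a-e\|^2-\sigma .
\end{equation}

\emph{The weight of the terminals.} At a solution, the left side of (\ref{energy}) is $-4e^\tau w^a\le0$. Also $x^\tau(I+H)x\ge0$, because $x\ge0$. Hence
\[
4\|y\|^2+4\|a-e\|^2\le\sigma .
\]
If $\sigma=0$, then $x=0$, $y=0$ and $a=e$, which gives $w^x=-e$, a contradiction. For an index $j$ with $\chi_j=-1$, the inequality $w^a_j\ge0$ gives $a_j-1\ge\sigma$, so $4\sigma^2\le\sigma$. Thus every solution has $0<\sigma\le1/4$.

\emph{The correspondence.} Let $x\ge0$ be any vector with $0<\sigma<1$. Then $y\ge0$ and $w^a\ge0$ force $a>0$, so the conditions on $a$ amount to $a=e+y-\sigma\chi$. This gives $w^y=(2I+K)y+2Bx$, so the conditions on $y$ amount to $y=2y(x)$, twice the state of the network. With these values,
\[
w^x=\Phi(x)-\beta(x)e-e,\qquad\text{where}\quad\beta(x)=16\chi^\tau y(x)-4p\,e^\tau x .
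\]
Both $\Phi$ and $\beta$ are positively homogeneous. Put $\hat x=x/\sigma$ and $\kappa(\hat x)=\hat x^\tau\Phi(\hat x)-\beta(\hat x)$. The remaining conditions, $w^x\ge0$ and $x^\tau w^x=0$, hold exactly when $\hat x$ solves $\Phi$ and $\sigma\kappa(\hat x)=1$. So conditioning on $[h]$ maps the equilibria injectively to points that solve $\Phi$.

For surjectivity, we must check that $\sigma=1/\kappa(\hat x)$ lies in $(0,1)$. Take any $\hat x\in\Delta_h$ and any $\sigma\in(0,1)$, put $x=\sigma\hat x$, and define $y,a$ as above. The left side of (\ref{energy}) is then $\sigma^2\kappa(\hat x)-\sigma$, and the right side is at least $4\sigma^2-\sigma$. Hence $\kappa(\hat x)\ge4$. \qed
\end{proof}

\section{Classifying the draw graphs}

We can now show that each eigenvalue below $-1$ supplies one dimension of an arbitrary fixed point problem.

\begin{theorem}\label{universal}
Fix a graph $H$ and an integer $k$ with $1\le k\le k(H)$. Given a circuit for a map $g:[0,1]^k\to[0,1]^k$, one can build in polynomial time a game in $\mathcal G(H)$ whose equilibria are in bijection with the fixed points of $g$. The bijection conditions an equilibrium on a fixed set of vertices and then applies a fixed rational linear map.
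\end{theorem}

\begin{proof}
The form $I+H$ is negative definite on some rational subspace $U$ of dimension $k$. We may assume that $U\subseteq e^\perp$. To arrange this, add $r$ isolated vertices to $H$, and extend each $u\in U$ by the value $-e^\tau u/r$ on each of them. The form increases by $(e^\tau u)^2/r$, so it stays negative definite when $r$ is large.

Let $h$ be the number of vertices of $H$ after this change. Fix any game $A_0$ on $[h]$ with draw graph $H$, and put $M_0=J-2A_0$. Let $\Pi$ be the orthogonal projection onto $U^\perp$. Since $-(I+H)$ is positive definite on the kernel of $\Pi$, the matrix
\[
W=\tfrac1{16}(\gamma\Pi-M_0)
\]
is positive definite for a sufficiently large integer $\gamma$. Let the columns of $Z$ be a rational basis of $U$, and define
\[
x^*(u)=e/h+Z(Z^\tau Z)^{-1}u .
\]
Then $Z^\tau x^*(u)=u$ and $\Pi x^*(u)=e/h$, and these two equations determine $x^*(u)$. After multiplying $Z$ by a large integer, we have $x^*(u)\in\Delta_h$ for all $u\in[0,1]^k$. None of these choices depends on $g$.

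Put $\hat g=g\circ\mathrm{clip}$, and for $x\in\Delta_h$ let
\[
F(x)=Z\big(Z^\tau x-\hat g(Z^\tau x)\big).
\]
Replacing each additive constant $c$ by $c\,e^\tau x$ gives a homogeneous circuit that agrees with $F$ on $\Delta_h$. Theorems~\ref{circuit} and~\ref{game} now give a game in $\mathcal G(H)$ whose equilibria correspond to the points that solve
\[
\Phi(x)=\gamma\Pi x+16\delta F(x),\qquad\delta>0 .
\]

Let $x\in\Delta_h$, $u=Z^\tau x$ and $x'=x^*(\hat g(u))\in\Delta_h$. Then
\[
(x'-x)^\tau\Phi(x)=-\gamma\|\Pi x-e/h\|^2-16\delta\|u-\hat g(u)\|^2 .
\]
If $x$ solves $\Phi$, both norms vanish. So $u$ lies in $[0,1]^k$, is a fixed point of $g$, and $x=x^*(u)$. Conversely, if $g(u)=u$, then $\Phi(x^*(u))=\gamma e/h$, so $x^*(u)$ solves $\Phi$. \qed
\end{proof}

Mehta \cite[Theorem 14]{M} proved that finding an exact fixed point of a map $g:[0,1]^2\to[0,1]^2$, given by a circuit in our sense, is PPAD-hard. Combining this with the preceding theorems gives our main result.

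\begin{theorem}\label{main}
For every fixed graph $H$, the following hold for the class $\mathcal G(H)$.
\begin{enumerate}
\item If $k(H)=0$, then in every game the equilibria form a convex set and contain all the stationary points.
\item If $k(H)\ge1$, then deciding whether a game has only one equilibrium is coNP-hard, and counting the equilibria of games with finitely many is \#P-hard. Moreover, some game has a stationary point that is not an equilibrium.
\item If $k(H)\le1$, then an equilibrium can be found in polynomial time.
\item If $k(H)\ge2$, then finding an equilibrium is PPAD-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts 1 and 3 are Theorems~\ref{convex} and~\ref{algo}. In part 4, membership in PPAD holds for symmetric equilibria of all rational symmetric bimatrix games (see \cite{Pa,M}). Hardness follows from Mehta's theorem and Theorem~\ref{universal} with $k=2$.

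For part 2, let $\varphi$ be a Boolean formula with $d$ variables and $s$ satisfying assignments. For $u\in[0,1]$, put $u_0=u$ and $u_{i+1}=\min(2u_i,2-2u_i)$. On each of the $2^d$ dyadic intervals of length $2^{-d}$, the function $u_d$ is an affine bijection onto $[0,1]$. The signs of the numbers $u_i-\frac12$, for $0\le i<d$, are constant in the interior of each interval, and every sign pattern occurs on exactly one interval. Define
\[
b_i=\mathrm{clip}\big(2^{d+2}(u_i-\tfrac12)\big)\quad(0\le i<d),\qquad \alpha=\big(1-4|u_d-\tfrac12|\big)_+ .
\]
The map $u_i\mapsto u_d$ is $2^d$-Lipschitz and sends $\frac12$ to $0$ or $1$. So $\alpha>0$ implies $|u_i-\frac12|\ge2^{-d-2}$, and then $b$ is the $0/1$ vector that encodes the sign pattern.

Evaluate $\varphi(b)$ using $\min$, $\max$ and $1-b_i$, and put $\psi=\min(\alpha,\varphi(b))$. Then $\psi=\alpha$ on the intervals of satisfying assignments, and $\psi=0$ elsewhere. The map
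\[
g(u)=\mathrm{clip}\big(u+\psi(u)-\tfrac12\big)
\]
fixes exactly the point $0$ and the $2s$ points where $\psi=\frac12$. Theorem~\ref{universal} with $k=1$ gives a game with exactly $2s+1$ equilibria, which proves both hardness claims. For $s\ge1$ the set of equilibria is disconnected, and Theorem~\ref{connected} gives the last claim. \qed
\end{proof}

\begin{theorem}\label{four}
An equilibrium of a game with at most three draws can be found in polynomial time. Finding one is PPAD-complete for games with exactly four draws. Deciding uniqueness is coNP-hard, and counting is \#P-hard, already for games with two draws.
\end{theorem}

\begin{proof}
A graph with at most three edges has at most one component with more than one edge. That component is $P_3$, $P_4$, $K_{1,3}$ or $K_3$, and these have $k=1,1,1,0$ respectively. The other components have $k=0$, so Theorem~\ref{algo} applies. The eigenvalues of $P_3$ are $0$ and $\pm\sqrt2$. Hence $k(P_3)=1$, and the union $2P_3$ of two disjoint copies has four edges and $k=2$. Apply Theorem~\ref{main}. \qed
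\end{proof}

The freedom to choose $H$ also settles the problem for classes of induced graphs with one forbidden induced subgraph.

\begin{theorem}
Fix a graph $\Gamma$, and consider the games whose induced graph $G$ has no induced subgraph isomorphic to $\Gamma$. If $\Gamma$ is an induced subgraph of $P_3$ or of its complement, then an equilibrium can be found in polynomial time. Otherwise, finding one is PPAD-complete.
\end{theorem}

\begin{proof}
If $G$ has no induced $P_3$, then its components are complete. An equilibrium of one component is an equilibrium of the whole game, and Theorem~\ref{algo} finds one. If $G$ has no induced complement of $P_3$, then the components of the draw graph are complete, so $k=0$.

Suppose that $\Gamma$ is not bipartite. Then the class contains all games with bipartite $G$, and hardness follows from \cite{AKV} by the reduction in \cite{TS}, which we recall. Let $(R,C)$ be a win-lose bimatrix game. A cell where both players win is a pure Nash equilibrium, so assume that there is none. If column $j$ of $R$ is zero, then either some $C_{ij}=1$ and $(i,j)$ is a pure Nash equilibrium, or column $j$ can be deleted. Zero rows of $C$ are treated in the same way. Now $A=\left(\begin{smallmatrix}0&C^\tau\\R&0\end{smallmatrix}\right)$ has no zero column. Its equilibria therefore have positive payoff and use both sides, and normalizing the two sides gives a Nash equilibrium of $(R,C)$.

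In every other remaining case, $\Gamma$ either has three pairwise nonadjacent vertices or is one of $2K_2$, $P_4$ and $C_4$. Except for $C_4$, no such $\Gamma$ is an induced subgraph of $G$ for a game in $\mathcal G(2P_3)$, because $2P_3$ contains no $K_3$, $C_4$ or $P_4$.

For $\Gamma=C_4$, let $H$ be an edge with three leaves attached to each end. It has no induced $2K_2$, so the induced graphs of games in $\mathcal G(H)$ have no induced $C_4$. Its eigenvalues include $(\pm1-\sqrt{13})/2$, both smaller than $-1$, and Theorem~\ref{main} applies. \qed
\end{proof}

\section{Discussion and future work}

For a tournament with a fixed pattern of draws, the number of eigenvalues of that pattern below $-1$ decides both whether stationarity of the regret guarantees an equilibrium and whether an equilibrium can be found efficiently. Two adjacent draws destroy the first property. Two disjoint pairs of adjacent draws make the search problem PPAD-complete. The arrangement matters more than the number, since any number of pairwise disjoint draws leaves the regret convex.

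The result also bears on the parameter used in \cite{TS}, the number $m$ of positive eigenvalues of the induced graph. Since $A+A^\tau=J-(I+H)$, we have $m\le k(H)+1$. So finding an exact equilibrium is PPAD-complete for win-lose games with $m\le3$. A graph with $m=1$ is complete multipartite apart from isolated vertices \cite{S}, and after discarding those vertices Theorem~\ref{algo} applies. We do not settle the case of win-lose games with $m=2$.

Our hardness results concern exact equilibria. For fixed $m$, a fully polynomial approximation scheme follows from \cite{V}, as noted in \cite{TS}. This is consistent with our construction, in which the factor $\delta$ can be exponentially small.

Finally, the reduction controls only the symmetric equilibria of $(A,A^\tau)$. We do not know whether a constant number of draws makes it hard to find a Nash equilibrium in which the two players may use different strategies.

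\end{document}
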